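# How many heterogeneous sites can be pooled? Direct and inverse theorems for distributed inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ sites, each with $n$ observations, share a parameter $\beta$ and have their own nuisance parameters. The surrogate efficient score estimator of Duan, Ning and Chen attains the Cramér–Rao bound for $K=n^r$ with $r<1$, and is asymptotically biased at $r=1$. We ask where the transition lies for the model itself, when every estimator is allowed. The answer is determined by the nuisance fibres, the sets of distributions that share one value of $\beta$. Consider any analytic family of densities, any regular choice of the common parameter, and any $\alpha\ge2$. We prove that $\beta$ can be estimated at the rate $(nK)^{-1/2}$ from $K=n^{\alpha-1}(\log n)^\alpha$ sites if and only if the fibres are Hölder–Zygmund smooth of order $\alpha$. For such fibres, a distributed estimator attains the Cramér–Rao bound for every $K$ of smaller order, even without analyticity. Under the Lipschitz Hessian condition of Duan, Ning and Chen, the exact boundary is $K\asymp n^2(\log n)^3$, and the best possible risk bound for polynomially many sites is $(nK)^{-1/2}+(n\log n)^{-3/2}$.

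*KEY WORDS*: Density ratio tilting; distributed inference; incidental parameters; inverse approximation theorem; two-index asymptotics

&nbsp;

A multicenter study gains precision by adding sites. If each site brings its own nuisance parameter, it also brings a bias that averaging does not remove (Neyman and Scott, 1948). With $n$ observations per site, the bias of the pooled maximum likelihood estimator is typically of order $1/n$. It matches the standard error when the number of sites $K$ is of order $n$ (Li et al., 2003).

Duan et al. (2019) studied this setting when individual records cannot be shared. They combined efficient scores with density ratio tilting to extend the method of Jordan et al. (2019). Assuming a Lipschitz Hessian of the log-likelihood, they proved efficiency for $K=Cn^r$ with $r<1$, and observed that this restriction cannot be relaxed for their estimator. That estimator is designed to reproduce the pooled maximum likelihood estimator, and so inherits its bias. This leaves open how many sites a given model can support.

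Several sufficient conditions are known. Gu and Chen (2022) constructed a debiased distributed estimator for $K=o(n^2)$. For smoother likelihoods, second-order corrections reach $K=o(n^3)$ (Sartori, 2003; Hahn and Newey, 2004), and jackknife corrections can be iterated (Dhaene and Jochmans, 2015). Bonhomme et al. (2024) constructed scores that are orthogonal to any fixed order $l$. Their remainder has order $l+1$ in the nuisance error, which allows $K=o(n^l)$. These results concern particular estimators. We know of no earlier condition on a model that is both necessary and sufficient for a given growth of $K$.

Lower bounds are available for a related problem, the estimation of an average $K^{-1}\sum_j\Phi(\eta_j)$ over unrestricted parameters $\eta_j$. There the risk is governed by polynomial approximation of $\Phi$ (Lepski et al., 1999; Cai and Low, 2011; Collier and Comminges, 2019), and can be described by convex duality (Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). We borrow both ideas. Those lower bounds do not apply here, because all sites are known to lie on one level set of $\Phi$. An estimator may use any nonlinear equation for that level set, and may change the equation with $n$.

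In this paper we show that the number of sites a model supports measures the smoothness of these level sets. A direct theorem turns smoothness of order $\alpha$ into an efficient distributed estimator for $K=o\{n^{\alpha-1}(\log n)^\alpha\}$. Our main result is an inverse theorem, valid for each analytic family separately: a rate-optimal estimator at the boundary forces smoothness of order $\alpha$. The two conditions match, including the power of the logarithm.

## 1 The efficient score approach for a moderate number of sites

Let $f(y;\theta)$ be positive densities with respect to a $\sigma$-finite measure $\nu$. The parameter $\theta=(\beta,\gamma)$ ranges over an open set $\Theta\subset\mathbb R^p\times\mathbb R^q$, and $d=p+q$ is fixed. We observe independent variables
$$Y_{ij}\sim f(y;\theta_j^*),\qquad \theta_j^*=(\beta^*,\gamma_j^*),\qquad i=1,\dots,n,\quad j=1,\dots,K.$$
For a compact set $\Theta_c\subset\Theta$, a *configuration in $\Theta_c$* is a choice of $(\beta^*,\gamma_1^*,\dots,\gamma_K^*)$ with every $\theta_j^*\in\Theta_c$.

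Write $I(\theta)$ for the Fisher information. The efficient score and the partial information are
$$s(y;\theta)=\nabla_\beta\log f-I_{\beta\gamma}I_{\gamma\gamma}^{-1}\nabla_\gamma\log f,\qquad I_{\beta|\gamma}(\theta)=I_{\beta\beta}-I_{\beta\gamma}I_{\gamma\gamma}^{-1}I_{\gamma\beta}.$$
With $I_{\beta|\gamma}=K^{-1}\sum_jI_{\beta|\gamma}(\theta_j^*)$, the Cramér–Rao bound for $\beta^*$ is $(nKI_{\beta|\gamma})^{-1}$.

Duan et al. (2019) approximate the sum of the efficient scores by reweighting the data of one site with density ratios. Their Lemma 1 and Theorem 1 bound the risk by a multiple of
$$(nK)^{-1/2}+n^{-1}.\tag{1.1}$$
The second term remains because the efficient score cancels only the linear effect of an error in $\gamma_j$.

## 2 A tilted correction of the efficient score for many sites

Tilting can also be used to compute the whole effect of such an error. Fix $\theta_0=(\beta_0,\gamma_0)$, let $w(y;\theta_0)=I_{\gamma\gamma}(\theta_0)^{-1}\nabla_\gamma\log f(y;\theta_0)$, and define
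$$x(\theta)=E_{\theta_0}\left\{\frac{f(Y;\theta)}{f(Y;\theta_0)}w(Y;\theta_0)\right\},\qquad z(\theta)=E_{\theta_0}\left\{\frac{f(Y;\theta)}{f(Y;\theta_0)}s(Y;\theta_0)\right\}.$$
Lemma 1 below shows that $(\beta,x)$ is a coordinate system near $\theta_0$. Hence there is a known function $h$ such that
$$E_\theta\, s(Y;\theta_0)=h\{\beta,E_\theta\, w(Y;\theta_0);\theta_0\}.\tag{2.1}$$
We call $h$ the *fibre map*, since the graph of $h(\beta,\cdot\,;\theta_0)$ is a piece of the nuisance fibre $\{f(\cdot\,;\beta,\gamma)\}_\gamma$ in the coordinates $(x,z)$. We use it on a domain
$$\|\beta-\beta_0\|\le\rho,\qquad\|x\|_\infty\le\rho.\tag{2.2}$$

Equation (2.1) is exact and does not contain $\gamma$. It is nonlinear in $E_\theta w$, but a polynomial in a mean has an unbiased estimator. Given independent copies $X_1,\dots,X_N$ of a random vector and a polynomial $P$ of degree at most $N$, define $U[P]$ by replacing each monomial $x_{a_1}\cdots x_{a_l}$ with the average of $X_{i_1a_1}\cdots X_{i_la_l}$ over distinct indices $i_1,\dots,i_l$.

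The algorithm takes a compact set $\Theta_c$ and a smoothness order $\alpha\ge2$. Put
$$T=\lfloor\alpha\rfloor,\qquad m=\lfloor n/\log n\rfloor,\qquad\varepsilon_n=n^{-1/2}(\log n)^2.$$
Each site splits its data into blocks $0,\dots,T$, of sizes $N_0=\dots=N_{T-1}=m$ and $N_T=n-Tm$. Let $\mathcal N\subset\Theta_c$ be a $1/m$-net with $O(m^d)$ points. The constants $\rho$ and $c_0$ come from Definition 1 and Lemma S.3.

**Algorithm 1.** The corrected efficient score estimator

1. Site $j$ maximizes the likelihood of block $0$ over $\mathcal N$ and sends the maximizer $\bar\theta_j=(\bar\beta_j,\bar\gamma_j)$ to Site 1.
2. Site 1 computes $\beta^{(0)}=K^{-1}\sum_j\bar\beta_j$ and $\bar I=K^{-1}\sum_jI_{\beta|\gamma}(\bar\theta_j)$.
3. For $t=1,\dots,T$:
   - Site 1 broadcasts $b=\beta^{(t-1)}$.
   - Site $j$ takes a best uniform approximation $P_j$ to $h(b,\cdot\,;\bar\theta_j)$ on $\|x\|_\infty\le\rho$, of degree at most $\lceil c_0(N_t\log N_t)^{1/2}\rceil$, chosen componentwise and measurably.
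   - Site $j$ sends $S_j=\bar s_j-U[P_j]$. Here $\bar s_j$ is the mean of $s(Y_{ij};\bar\theta_j)$ over block $t$, and $U[P_j]$ uses the vectors $w(Y_{ij};\bar\theta_j)$ of that block. If $\|b-\bar\beta_j\|>\rho$, the site sends $0$ instead.
   - Site 1 obtains $\beta^{(t)}$ by projecting $b+\bar I^{-1}K^{-1}\sum_jS_j$ onto the ball of radius $2\varepsilon_n$ around $\beta^{(0)}$.
4. Output $\tilde\beta=\beta^{(T)}$.

**Remark 1.** Each site sends $d+Tp$ numbers, so the total cost is $O(Kd)$, as in Duan et al. (2019). The degree of the correction grows with $n$. This is the source of the logarithmic gain over corrections of fixed order.

## 3 Main Results

Constants $c,C,C_1,\dots$ may depend on the model, $\Theta_c$ and $\alpha$. They do not depend on $n$, $K$ or the configuration.

**Assumption 1 (Regularity).** Distinct values of $\theta$ give distinct distributions, $\log f(y;\theta)$ is differentiable in $\theta$, and $I(\theta)$ is nonsingular. For each compact $\Theta_c$ there are $\rho_0,M_0>0$ with the following property. For every $\theta_0\in\Theta_c$ there is a function $W$ with $E_{\theta_0}\exp\{W(Y)/M_0\}\le2$, such that $\|\nabla\log f(y;\theta_0)\|\le W(y)$ and $\nabla\log f(y;\cdot)$ is $W(y)$-Lipschitz on $\|\theta-\theta_0\|\le\rho_0$.

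We say that the *Lipschitz Hessian condition* holds if the last two bounds also hold for $\nabla^2\log f$. Assumptions 2–5 of Duan et al. (2019), imposed locally uniformly in $\theta$, imply Assumption 1 and this condition.

The next assumption is needed only for the converse results.

**Assumption 2 (Analytic family).** There is a $C^1$ diffeomorphism $\theta\mapsto\eta$ such that the densities $f_\eta$ have the following property. For each compact set of values of $\eta$ there are $\rho_0,M_0>0$ such that, for $\eta$ in this set and every $y$, the map $\zeta\mapsto f_{\eta+\zeta}(y)$ extends holomorphically to the complex ball $\|\zeta\|<\rho_0$, and $\int|f_{\eta+\zeta}|^2/f_\eta\,d\nu\le M_0$ on that ball.

Regular exponential families of order $d$ satisfy Assumption 2. So do logistic and probit regression with bounded covariates of fixed law. The assumption does not require $\beta$ to be an analytic function of $\eta$.

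**Definition 1.** Let $\alpha\ge2$, $k=\lfloor\alpha\rfloor+1$ and $\Delta_vg(x)=g(x+v)-g(x)$. The fibres are *$\alpha$-smooth* if, for each compact $\Theta_c$, there are $\rho,L>0$ such that
$$\|\Delta_v^k\,h(\beta,\cdot\,;\theta_0)(x)\|\le L\|v\|^\alpha\tag{3.1}$$
whenever $\theta_0\in\Theta_c$ and both $(\beta,x)$ and $(\beta,x+kv)$ satisfy (2.2).

This is the Hölder class for noninteger $\alpha$ and the Zygmund class for integer $\alpha$. It involves differences in $x$ only.

**Lemma 1.** *Under Assumption 1, for each compact $\Theta_c$ there are $\rho,C>0$ and a compact $\Theta_c'\subset\Theta$ such that the following holds for all $\theta_0\in\Theta_c$. The local inverse of $\theta\mapsto(\beta,x(\theta))$ at $\theta_0$ is defined on (2.2), with values in $\Theta_c'$. The first derivatives of $h$ are bounded by $C$ and are $C$-Lipschitz, and*
$$\nabla_\beta h(\beta_0,0;\theta_0)=I_{\beta|\gamma}(\theta_0),\qquad\nabla_xh(\beta_0,0;\theta_0)=0.$$
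*The fibres are $2$-smooth. Under the Lipschitz Hessian condition they are $3$-smooth.*

We begin with the properties of Algorithm 1. Define
$$K_\alpha(n)=n^{\alpha-1}(\log n)^\alpha.$$

**Theorem 1.** *Suppose Assumption 1 holds and the fibres are $\alpha$-smooth. Fix $A>0$. For all large $n$, all $K\le n^A$ and all configurations in $\Theta_c$,*
$$\{E\|\tilde\beta-\beta^*\|^2\}^{1/2}\le\frac{C_1}{(nK)^{1/2}}+\frac{C_2}{(n\log n)^{\alpha/2}}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, let $K=o\{K_\alpha(n)\}$. Along every sequence of configurations in $\Theta_c$, we have in distribution*
$$(nK)^{1/2}I_{\beta|\gamma}^{1/2}(\tilde\beta-\beta^*)\to N(0,I_p)\tag{3.2}$$
*and $nK(\tilde\beta-\beta^*)^{\mathrm T}\bar I(\tilde\beta-\beta^*)\to\chi_p^2$.*

**Remark 2.** Under the Lipschitz Hessian condition, Theorem 1 replaces $n^{-1}$ in (1.1) by $(n\log n)^{-3/2}$. For $\alpha=l+1$, Theorem 2 enlarges the range $K=o(n^l)$ of order-$l$ orthogonalization by the factor $(\log n)^{l+1}$.

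For the converse we allow every estimator, with no restriction on communication.

**Definition 2.** A sequence $K=K_n$ is *poolable* if, for each compact $\Theta_c$, there are estimators $\hat\beta$ based on all the data for which $(nK)^{1/2}(\hat\beta-\beta^*)$ is bounded in probability, uniformly over configurations in $\Theta_c$. It is *efficiently poolable* if the estimators can be chosen to satisfy (3.2) along every sequence of configurations in $\Theta_c$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\alpha\ge2$. The following are equivalent.*

*(a) The fibres are $\alpha$-smooth.*

*(b) Some sequence with $K_n\ge K_\alpha(n)$ for all large $n$ is poolable.*

*(c) Every sequence $K_n=o\{K_\alpha(n)\}$ is efficiently poolable.*

*When they hold, Algorithm 1 attains the rate $(nK)^{-1/2}$ at $K=\lceil K_\alpha(n)\rceil$ and is efficient throughout the range in (c).*

**Remark 3.** Let $\alpha^*\in[2,\infty]$ be the supremum of the orders for which the fibres are smooth. By Theorem 3, $K=\lceil n^r\rceil$ is efficiently poolable for $r<\alpha^*-1$ and is not poolable for $r>\alpha^*-1$. The Cramér–Rao constant and the parametric rate are thus lost at the same exponent, and sharing individual records does not raise that exponent.

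If the order $\alpha$ is exact at one point, every sequence $K_n$ can be classified. Say that $\theta_0$ is *singular of order $\alpha$* if there is $c>0$ such that, for all small $r$, every polynomial of degree at most $\lfloor\alpha\rfloor$ differs from $h(\beta_0,\cdot\,;\theta_0)$ by at least $cr^\alpha$ somewhere on $\|x\|_\infty\le r$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, the fibres are $\alpha$-smooth, and some point is singular of order $\alpha$. Then $K_n$ is poolable if and only if $K_n=O\{K_\alpha(n)\}$. It is efficiently poolable if and only if $K_n=o\{K_\alpha(n)\}$.*

**Remark 4.** The proof of the converse extracts from any rate-optimal estimator a nearly unbiased estimating function for one site. Its mean is holomorphic, and the zero set of the mean lies within $O\{(nK)^{-1/2}\}$ of the fibre. We show that this zero set is smooth at the scale $(n\log n)^{-1/2}$, with bounds controlled by the behaviour of the fibre at larger scales. An induction over scales, in the manner of Campanato (1964), then gives smoothness of the fibre.

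## 4 An example with two binary outcomes

Let $Y=(Y_1,Y_2)$ have independent Bernoulli components with
$$\operatorname{pr}(Y_1=1)=\tfrac12+\gamma,\qquad\operatorname{pr}(Y_2=1)=\tfrac12+\beta+\varphi(\gamma),\qquad|\beta|,|\gamma|<\tfrac18.\tag{4.1}$$
The known function $\varphi$ has a Lipschitz derivative and satisfies $|\varphi|\le1/8$. One may read $Y_1$ and $Y_2$ as control and treated outcomes, with $\varphi$ describing the effect of the baseline risk of the site.

Assumptions 1 and 2 hold, with $\eta$ the pair of probabilities. If $\varphi''$ is Lipschitz, Assumptions 1–5 of Duan et al. (2019) also hold on compact rectangles, since all probabilities are bounded away from zero. For every $\theta_0$, the pair $(x,z)$ is an affine function of $\eta$. By the inverse function theorem, $h$ therefore inherits any Hölder smoothness of $\varphi$. At $\theta_0=0$ we have
$$w=Y_1-\tfrac12,\qquad s=4(Y_2-\tfrac12),\qquad h(\beta,x;0)=4\{\beta+\varphi(x)\}.$$

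Take $\varphi(\gamma)=\max(\gamma,0)^\alpha$. The fibres are $\alpha$-smooth. The origin is singular of order $\alpha$, because $\varphi$ is positively homogeneous and is not a polynomial. Hence every boundary in Theorem 4 occurs. The case $\alpha=3$ is a cubic spline with one knot, and gives the following conclusion.

**Corollary 1.** *Under Assumption 1 and the Lipschitz Hessian condition, Algorithm 1 with $\alpha=3$ attains the Cramér–Rao bound whenever $K=o\{n^2(\log n)^3\}$. There is a model satisfying these conditions in which no other sequence is efficiently poolable.*

The risk bound is also sharp beyond this boundary.

**Proposition 1.** *There is a function $\varphi$ with Lipschitz second derivative such that the following holds in model (4.1). For each $A>0$ there is $c_A>0$ such that, for all large $n$ and all $K\le n^A$,*
$$\inf_{\hat\beta}\sup E|\hat\beta-\beta^*|\ge c_A\{(nK)^{-1/2}+(n\log n)^{-3/2}\},$$
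*where the supremum is over configurations in $[-1/10,1/10]^2$.*

**Remark 5.** Assumption 2 cannot be omitted from Theorem 3. Add to the cubic spline model a third independent outcome with success probability $1/2+\beta$. Its pooled mean makes every sequence $K_n$ poolable. Yet $h(\beta,x;0)=8\beta+4\max(x,0)^3$ is not $\alpha$-smooth for any $\alpha>3$.

## 5 Discussion

The transition at $K\asymp n$ belongs to maximum likelihood and to the methods that reproduce it. Within an analytic family, the transition for the model is set by the smoothness of the sets on which the common parameter is constant, and a fixed number of communication rounds suffices to reach it.

The results concern fixed dimension, polynomially many sites, and guarantees that are uniform over the nuisance parameters. Algorithm 1 requires a known parametric model. It is meant to establish attainability, and we have not studied its finite-sample behaviour. Remark 5 shows that a converse for non-analytic families must allow an estimator to discard rough components of the data. We do not know a characterization of the attainable variance in that setting.

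# Supplementary Material

## Appendix A: theoretical lemmas

Assumption 1 is in force throughout, and all constants are uniform in $\theta_0\in\Theta_c$. Write $V=(w,s)$ for the two scores at $\theta_0$, and $\mu(\theta)=E_\theta V=(x(\theta),z(\theta))$. For laws $F,G$ with densities $f,g$, put $F\psi=\int\psi\,dF$ and
$$H^2(F,G)=\int(\sqrt f-\sqrt g)^2,\qquad\mathcal D(F,G)=\int\frac{(f-g)^2}{f+g},\qquad\chi^2(G,F)=\int\frac{(f-g)^2}{f}.$$
Then $H^2\le\mathcal D\le\chi^2$, and the total variation distance is at most $H$.

**Lemma S.1.** *The eigenvalues of $I(\theta_0)$ are bounded above and away from zero. On a ball of fixed radius around $\theta_0$ the following hold.*

*(i) The first derivatives of $\mu$ are bounded and Lipschitz. Under the Lipschitz Hessian condition, so are the second derivatives. At $\theta_0$ we have $\mu=0$, $\nabla_\gamma x=I_q$, $\nabla_\gamma z=0$ and $\nabla_\beta z=I_{\beta|\gamma}(\theta_0)$.*

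*(ii) We have $E_\theta\|V\|^3\le C$ and $\chi^2\{f(\cdot\,;\theta),f(\cdot\,;\theta_0)\}\le C\|\theta-\theta_0\|^2$. Both $\operatorname{cov}_\theta(s)$ and $I_{\beta|\gamma}(\theta)$ are within $C\|\theta-\theta_0\|$ of $I_{\beta|\gamma}(\theta_0)$.*

**Lemma S.2.** *For large $n$, $\operatorname{pr}(\|\bar\theta_j-\theta_j^*\|>\varepsilon_n)\le\exp\{-c(\log n)^3\}$.*

**Lemma S.3.** *Let $g$ be a real $C^1$ function on $\|x\|_\infty\le\rho$ that satisfies $|g|\le L$ and the bound (3.1). Let $X_1,\dots,X_N$ be independent copies of a vector with mean $x$, where $\|x\|_\infty\le\rho/2$, and with covariance of norm at most $L$. There is $c_0>0$ such that, for large $N$, any best uniform approximation $P$ to $g$ of degree at most $D=\lceil c_0(N\log N)^{1/2}\rceil$ satisfies*
$$|EU[P]-g(x)|\le C(N\log N)^{-\alpha/2},\qquad\operatorname{var}U[P]\le C\{N^{-1}\|\nabla g(x)\|^2+N^{-3/2}\}.$$

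**Lemma S.4.** *Suppose Assumption 2 holds. Then $\mu$ parametrizes the model near $\theta_0$; let $F_\mu$ be the law of $n$ observations. After decreasing $\rho$, there is $\rho_1>0$ with the following property. For any bounded statistic $\psi$, the function $u(\mu)=F_\mu\psi$ extends holomorphically to a fixed complex ball around $0$. For $\mu=(x,h(\beta,x;\theta_0))$ with $(\beta,x)$ in (2.2), and complex $\zeta$ with $\|\zeta\|\le\rho_1$,*
$$|u(\mu+\zeta)|\le(F_\mu\psi^2)^{1/2}\exp(Cn\|\zeta\|^2).$$
*For real $\zeta$ we also have $\chi^2(F_{\mu+\zeta},F_\mu)\le\exp(Cn\|\zeta\|^2)-1$.*

The next lemma is a version of Le Cam's (1973) argument for tests between convex hulls.

**Lemma S.5.** *Let $(F_x)$ and $(G_x)$ be families of laws dominated by one $\sigma$-finite measure, and let $a,\delta>0$. Suppose $\mathcal D(F_x,G_x)\le C_0n\delta^2$ for all $x$, and $\mathcal D(F,G)\ge an\delta^2$ for all finite mixtures $F$ of $(F_x)$ and $G$ of $(G_x)$. Then there is a bounded statistic $\psi$ such that, for all $x$,*
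$$F_x\psi^2\le16C_0/n,\qquad|F_x\psi|\le2C_0\delta,\qquad G_x\psi-F_x\psi\ge a\delta/2.$$

**Lemma S.6.** *Let $L\ge2$ and $A\ge0$, and let $g$ be holomorphic near the polydisc $\|\zeta\|_\infty\le L$ in $\mathbb C^q$. Suppose $|g|\le e^{AL}$ on this polydisc and $|g(x)|\le\prod_i(1+|x_i|)^k$ at its real points. Then $|g|\le(2^{3k/2}e^{2A})^q$ on $\|\zeta\|_\infty\le1$.*

For the last lemma, take $\rho$ from Lemma S.4. Fix $\theta_0\in\Theta_c$, $\|\beta-\beta_0\|\le\rho/2$ and $\|x_0\|_\infty\le\rho/2$, and omit $\theta_0$ from the notation. Define
$$e(r)=\min_{\deg P<k}\ \max_{\|x-x_0\|_\infty\le r}\|h(\beta,x)-P(x)\|,\qquad\Lambda(\sigma)=1+\sup_{\sigma\le r\le\rho/2}\frac{e(r)}{r^\alpha}.$$
Call the fibre at $\beta$ *$(\delta,a)$-separated* if, for every unit vector $v$, we have $\mathcal D(F,G)\ge an\delta^2$ for all finite mixtures $F$ of the laws $F_{(x,h(\beta,x))}$ and $G$ of the laws $F_{(x,h(\beta+\delta v,x))}$, where $\|x\|_\infty\le\rho$.

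**Lemma S.7.** *Suppose Assumption 2 holds, and fix $a,M>0$. There are $C$ and $n_0$, not depending on $(\theta_0,\beta,x_0)$, with the following property. Let $n\ge n_0$, $\sigma=(n\log n)^{-1/2}$ and $0<\delta\le M\sigma^\alpha$. If the fibre at $\beta$ is $(\delta,a)$-separated, then*
$$e(\tau\sigma)\le C(\tau^k+\sigma)\Lambda(\sigma)\sigma^\alpha+C\delta\qquad(0<\tau\le1/2).\tag{A.1}$$

## Appendix B: proofs of the results in the main paper

### Proof of Lemma 1

By Lemma S.1, the Jacobian of $\theta\mapsto(\beta,x(\theta))$ at $\theta_0$ is bounded and block triangular, with identity diagonal blocks. The Jacobian is also uniformly Lipschitz. The inverse function theorem gives an inverse on a neighbourhood of fixed size, with bounded Lipschitz first derivatives. Under the Lipschitz Hessian condition, its second derivatives are also bounded and Lipschitz. For small $\rho$, its values lie in a fixed compact neighbourhood of $\Theta_c$.

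Composing this inverse with $z$ gives $h$, and the chain rule gives the stated derivatives. Lipschitz derivatives of order $l-1$ make the differences of order $l$, and hence those of order $l+1$, of size $O(\|v\|^l)$. Take $l=2$ and $l=3$. $\square$

### Proof of Theorem 1

Let $\mathcal E$ be the event that $\|\bar\theta_j-\theta_j^*\|\le\varepsilon_n$ for all $j$. By Lemma S.2, $\operatorname{pr}(\mathcal E^c)$ decays faster than any power of $n$. Since $\tilde\beta$ is bounded, it suffices to work conditionally on the blocks numbered $0$, on the event $\mathcal E$.

Then $\|\beta^{(0)}-\beta^*\|\le\varepsilon_n$. The projection never increases the distance to $\beta^*$, and every iterate is within $4\varepsilon_n$ of every $\bar\beta_j$.

Let $h_j=h(\cdot,\cdot\,;\bar\theta_j)$, and let $x_j$ and $z_j$ be the true means of $w(Y_{ij};\bar\theta_j)$ and $s(Y_{ij};\bar\theta_j)$ in the later blocks. We have $x_j=O(\varepsilon_n)$ and $z_j=h_j(\beta^*,x_j)$. In round $t$,
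$$S_j=(\bar s_j-z_j)+\{h_j(\beta^*,x_j)-h_j(b,x_j)\}-\{U[P_j]-h_j(b,x_j)\}.$$
By Lemma 1, the second term equals $I_{\beta|\gamma}(\bar\theta_j)(\beta^*-b)+O(\varepsilon_n\|b-\beta^*\|)$. The same lemma gives $\nabla_xh_j(b,x_j)=O(\varepsilon_n)$.

Given the earlier blocks, the third terms are independent across sites. By Lemma S.3, they have means $O\{(N_t\log N_t)^{-\alpha/2}\}$ and variances $O(N_t^{-3/2})$. Let $a_t$ be the conditional $L^2$ norm of $\beta^{(t)}-\beta^*$. The error before projection is therefore
$$\bar I^{-1}K^{-1}\sum_j(\bar s_j-z_j)+R_t,\tag{B.1}$$
where
$$\|R_t\|_{L^2}\le C\{\varepsilon_na_{t-1}+(N_t\log N_t)^{-\alpha/2}+K^{-1/2}N_t^{-3/4}\}.$$
It follows that
$$a_t\le C\{\varepsilon_na_{t-1}+(N_tK)^{-1/2}+(N_t\log N_t)^{-\alpha/2}\}.$$

Put $r_n=(nK)^{-1/2}+(n\log n)^{-\alpha/2}$. For $t<T$ the last two terms are $O\{(\log n)^{\alpha/2}r_n\}$. Since $a_0\le\varepsilon_n$ and $T+1>\alpha$,
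$$\varepsilon_na_{T-1}\le C\varepsilon_n^{T+1}+C\varepsilon_n(\log n)^{\alpha/2}r_n=o(r_n).\tag{B.2}$$
As $N_T/n\to1$, the last round gives $a_T\le Cr_n$. $\square$

### Proof of Theorem 2

The condition on $K$ says that $(n\log n)^{-\alpha/2}=o\{(nK)^{-1/2}\}$. By (B.2), $R_T=o_P\{(nK)^{-1/2}\}$. The error (B.1) at $t=T$ is then $o_P(\varepsilon_n)$, so the last projection has no effect with probability tending to one.

Conditionally on the blocks numbered $0$, and on $\mathcal E$, the scores $s(Y_{ij};\bar\theta_j)$ in the last blocks are independent. By Lemma S.1 they have bounded third moments and covariances $I_{\beta|\gamma}(\theta_j^*)+O(\varepsilon_n)$. Also $\bar I=I_{\beta|\gamma}+O(\varepsilon_n)$. Lyapunov's theorem applied to (B.1) proves both limits. $\square$

### Proof of Theorem 3

Theorems 1 and 2 show that (a) implies (b), (c) and the final assertion. Now assume (b) or (c). Fix $\Theta_c$, and take $\Theta_c'$ from Lemma 1.

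*Step 1: a confidence radius.* Let $R_n(K)$ be the infimum of those $R$ for which some estimator satisfies $\operatorname{pr}(\|\hat\beta-\beta^*\|\ge R)\le1/4$ for all configurations in $\Theta_c'$. It is nonincreasing in $K$, because sites can be discarded. We claim that $(nK_n)^{1/2}R_n(K_n)$ is eventually bounded for some sequence $K_n\ge K_\alpha(n)$.

Under (b) this is immediate. Under (c), take $K_n=\lceil K_\alpha(n)\rceil$ and suppose that $\lambda_n=(nK_n)^{1/2}R_n(K_n)\to\infty$ along a subsequence. Put $K_n'=\lceil K_n/\lambda_n\rceil$ on that subsequence and $K_n'=1$ elsewhere. Then $K_n'=o\{K_\alpha(n)\}$, while $(nK_n')^{1/2}R_n(K_n')\ge\lambda_n^{1/2}$ far along the subsequence. This contradicts (c).

*Step 2: separation.* Suppose that an estimator satisfies
$$\operatorname{pr}\{v^{\mathrm T}(\hat\beta-\beta^*)\ge\delta/2\}\le(1-\epsilon)/2\tag{B.3}$$
for all unit vectors $v$ and all configurations in $\Theta_c'$, where $\delta\le\rho/2$. Let $F$ and $G$ be mixtures as in the definition of separation. Then $F^{\otimes K}$ and $G^{\otimes K}$ are mixtures over configurations with common parameters $\beta$ and $\beta+\delta v$, respectively.

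Apply (B.3) to $v$ and to $-v$. The event $\{v^{\mathrm T}(\hat\beta-\beta)\ge\delta/2\}$ has probability at most $(1-\epsilon)/2$ under $F^{\otimes K}$, and at least $(1+\epsilon)/2$ under $G^{\otimes K}$. Hence
$$\epsilon^2\le H^2(F^{\otimes K},G^{\otimes K})\le KH^2(F,G)\le K\mathcal D(F,G).$$
Thus (B.3) implies $(\delta,a)$-separation with $a=\epsilon^2/(nK\delta^2)$.

By Step 1, there is a constant $M$ such that (B.3) holds for large $n$ with $\epsilon=1/2$ and $\delta=M(nK_n)^{-1/2}$. Then $a=1/(4M^2)$ and $\delta\le M\sigma_n^\alpha$, where $\sigma_n=(n\log n)^{-1/2}$. So (A.1) holds for all large $n$.

*Step 3: induction over scales.* Since $k>\alpha$, we can fix $\tau_0\le1/2$ with $C\tau_0^{k-\alpha}\le1/4$, where $C$ is the constant in (A.1). As $\sigma_{n+1}/\sigma_n\to1$, every small $r$ has the form $r=\tau\sigma_n$ with $\tau_0/2\le\tau\le\tau_0$. Divide (A.1) by $r^\alpha$ and use $\Lambda(\sigma_n)\le\Lambda(r)$. For all $r$ below a fixed $r_0>0$, this gives
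$$e(r)/r^\alpha\le\Lambda(r)/2+C_1.$$
Since $h$ is bounded, the same inequality holds for $r_0\le r\le\rho/2$ after increasing $C_1$.

Taking the supremum over $r\ge\sigma$ gives $\Lambda(\sigma)\le1+\Lambda(\sigma)/2+C_1$. The number $\Lambda(\sigma)$ is finite for each $\sigma>0$, so
$$\sup_{\sigma>0}\Lambda(\sigma)\le2+2C_1,\tag{B.4}$$
uniformly in $(\theta_0,\beta,x_0)$.

Finally, let $x_0$ and $x_0+kv$ lie in the cube $\|x\|_\infty\le\rho/4$. The operator $\Delta_v^k$ annihilates polynomials of degree less than $k$. Therefore
$$\|\Delta_v^kh(\beta,\cdot)(x_0)\|\le2^ke(k\|v\|_\infty)\le C\|v\|^\alpha,$$
which is (a) with radius $\rho/4$. $\square$

### Proof of Theorem 4

Sufficiency follows from Theorems 1 and 2. For necessity, let $\theta_0$ be the singular point, and take $\beta=\beta_0$ and $x_0=0$. Since (a) implies (b) in Theorem 3, the bound (B.4) holds. Whenever Lemma S.7 applies and $n$ is large, singularity gives
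$$c\tau^\alpha\le C(\tau^k+\sigma_n+\delta/\sigma_n^\alpha)\qquad(0<\tau\le1/2).\tag{B.5}$$

Suppose $K_n$ is poolable and $K_n/K_\alpha(n)\to\infty$ along a subsequence. Step 2 above gives separation with a fixed $a$ and with $\delta=M(nK_n)^{-1/2}=o(\sigma_n^\alpha)$ on that subsequence. Then (B.5) yields $c\tau^\alpha\le C\tau^k$ for all small $\tau$, which is impossible.

Next suppose $K_n$ is efficiently poolable and $K_n\ge\kappa K_\alpha(n)$ along a subsequence, with $\kappa>0$. Fix $0<\lambda\le1$ and put $\delta=\lambda(nK_n)^{-1/2}$. The limit (3.2) holds along every sequence of configurations, and $I_{\beta|\gamma}^{-1}$ is bounded. Hence (B.3) holds for large $n$ with $\epsilon=c_1\lambda$, where $c_1>0$ does not depend on $\lambda$.

Lemma S.7 now applies along the subsequence with $a=c_1^2$ and $M=\kappa^{-1/2}$, so its constant does not depend on $\lambda$. Letting $n\to\infty$ in (B.5) gives
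$$c\tau^\alpha\le C(\tau^k+\lambda\kappa^{-1/2}).$$
Letting $\lambda\to0$ and then taking $\tau$ small gives a contradiction. $\square$

### Proof of Proposition 1

Choose disjoint intervals in $[0,1/10]$ of lengths $l^{-2}/10$, for $l\ge2$. On the $l$th interval place a rescaled copy $\omega_l$ of a fixed smooth bump function, with values in $[0,1]$ and equal to one on the middle half. Put
$$\varphi(\gamma)=\sum_{l\ge2}2^{-3l}\omega_l(\gamma)\cos(2^l\pi\gamma).$$
For $i\le3$, the $i$th derivative of the $l$th term is $O(2^{(i-3)l})$. The supports are disjoint, so $\varphi''$ is Lipschitz and $|\varphi|\le1/64$.

Let $J=\lceil(A+1)\log n\rceil$, and let $a=2^{-l}$ be the largest power of two not exceeding $(nJ)^{-1/2}/4$. Since $Ja=o(l^{-2})$, the middle half of the $l$th interval contains points $\gamma^{(i)}=\gamma^{(0)}+ia$, $0\le i\le J$, with $\gamma^{(0)}$ an even multiple of $a$. At these points $\varphi(\gamma^{(i)})=(-1)^ia^3$.

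Under the first hypothesis, set $\beta=-a^3$ and draw the $\gamma_j$ independently from the points with even $i$, with weights $2^{1-J}\binom Ji$. Under the second, set $\beta=a^3$ and use odd $i$. In both cases $Y_2$ has success probability $1/2$, so it does not help to distinguish them.

Let $g_\gamma$ be the probability mass function of the $n$ first components at one site. The ratio $\partial_\gamma^Jg_\gamma/g_\gamma$ is $J!$ times the elementary symmetric polynomial of degree $J$ in the $n$ individual scores. These scores are independent and centred, with variance at most $5$. Hence
$$\|\partial_\gamma^Jg_\gamma\|_1^2\le(J!)^2\binom nJ5^J\le(5nJ)^J.$$
The two one-site mixtures differ by $\pm2^{1-J}\Delta_a^Jg_\gamma$, evaluated at $\gamma^{(0)}$. Their total variation distance is therefore at most
$$\{a(5nJ)^{1/2}/2\}^J\le e^{-J}\le n^{-A-1}.$$
For $K\le n^A$ sites the distance is at most $1/n$. Every estimator thus has maximal risk at least $a^3(1-1/n)$, which is of order $(n\log n)^{-3/2}$.

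For the other term, set all $\gamma_j=0$ and compare $\beta=0$ with $\beta=(nK)^{-1/2}/10$. The $\chi^2$ divergence between the two laws is at most $e^{1/25}-1$, so the maximal risk is at least $c(nK)^{-1/2}$. $\square$

## Appendix C: proofs of lemmas

### Proof of Lemma S.1

Let $r(y;\theta)=f(y;\theta)/f(y;\theta_0)$, and work on the ball of radius $\rho'=\min\{1,\rho_0,1/(8M_0)\}$. There $\|\nabla\log f\|\le2W$ and $|\log r|\le2\rho'W$. Thus $r$, $\nabla r$ and the Lipschitz constant of $\nabla r$ are bounded by $C(1+W)^3e^{2\rho'W}$. Under the Lipschitz Hessian condition, so are $\nabla^2r$ and its Lipschitz constant. This envelope, multiplied by any fixed power of $W$, has bounded second moment under $\theta_0$.

It follows that $I(\theta)=E_{\theta_0}\{r\,\nabla\log f\,(\nabla\log f)^{\mathrm T}\}$ is Lipschitz on the ball. Nonsingularity and compactness give the eigenvalue bounds, and hence $\|V\|\le CW$.

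The envelope permits differentiation under the expectation in $E_{\theta_0}r=1$ and $\mu=E_{\theta_0}(rV)$. This gives (i). Applying the same bounds to $E_{\theta_0}(r\|V\|^3)$, $E_{\theta_0}(r-1)^2$ and $E_{\theta_0}(rss^{\mathrm T})$ gives (ii). $\square$

### Proof of Lemma S.2

For $\theta$ near $\theta_0$, Lemma S.1 and the Cauchy–Schwarz inequality give
$$c\|\theta-\theta_0\|\le\|E_\theta V-E_{\theta_0}V\|\le CH\{f(\cdot\,;\theta),f(\cdot\,;\theta_0)\}.$$
By continuity, identifiability and compactness, $H\ge c\|\theta-\theta_0\|$ for all pairs in $\Theta_c$.

Take $\theta'\in\mathcal N$ within $1/m$ of $\theta_j^*$, and any $\theta''\in\mathcal N$ farther than $\varepsilon_n$ from $\theta_j^*$. Under $\theta'$, the probability that $\theta''$ has likelihood at least that of $\theta'$ is at most $(1-H^2/2)^m\le\exp(-cm\varepsilon_n^2)$. By the Cauchy–Schwarz inequality and Lemma S.1(ii), its probability under $\theta_j^*$ is at most $(1+C/m^2)^{m/2}\exp(-cm\varepsilon_n^2/2)$. Sum over the $O(m^d)$ points of $\mathcal N$ and use $m\varepsilon_n^2\sim(\log n)^3$. $\square$

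### Proof of Lemma S.3

We use Jackson's theorem on a cube (Timan, 1963, Section 5.3). For a continuous function bounded by $L$ and satisfying (3.1), the best approximation $P_D$ of total degree at most $D$ has uniform error at most $CD^{-\alpha}$ for all $D\ge1$. Here $C$ depends only on $(L,\rho,q,\alpha)$. Since $EU[P]=P(x)$, the bias bound follows.

Let $Q$ be a univariate polynomial of degree at most $D$, with supremum norm $\|Q\|_\infty$ on $[-\rho,\rho]$. Bernstein's growth inequality gives $|Q(x+\zeta)|\le e^{CD|\zeta|}\|Q\|_\infty$ for real $|x|\le\rho/2$ and complex $|\zeta|\le\rho/4$. Cauchy's estimate at radius $\rho l/(4D)$ gives $|Q^{(l)}(x)|\le(CD)^l\|Q\|_\infty$ for $1\le l\le D$. Applying this in each coordinate, we obtain in $q$ variables
$$\|\nabla^lQ(x)\|_F\le(CD)^l\|Q\|_\infty\qquad(\|x\|_\infty\le\rho/2),$$
where $\|\cdot\|_F$ is the Euclidean norm of the array of derivatives.

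Apply this inequality to differences of best approximations of successive degrees $2^iD$, and then of successive degrees $\lceil2^{-i}D\rceil$. Since $\alpha\ge2$, summation gives
$$\|\nabla P(x)-\nabla g(x)\|\le C/D,\qquad\|\nabla^lP(x)\|_F\le C^lD^{l-2}\log D\quad(l\ge2).$$

Expanding $X_i=x+(X_i-x)$ in each monomial gives the Hoeffding decomposition
$$U[P]=\sum_{l=0}^D\frac1{l!}\binom Nl^{-1}\sum_{i_1<\dots<i_l}\nabla^lP(x)[X_{i_1}-x,\dots,X_{i_l}-x].$$
The summands are orthogonal, and $N(N-1)\cdots(N-l+1)\ge(N/e)^l$. Therefore
$$\operatorname{var}U[P]\le\sum_{l=1}^D\frac{C^l\|\nabla^lP(x)\|_F^2}{l!\,N^l}\le C\,\frac{\|\nabla g(x)\|^2+D^{-2}}N+C\,\frac{(\log D)^2}{N^2}\exp\left(\frac{C_1D^2}N\right).$$
The constant $C_1$ does not depend on $c_0$. Choose $c_0$ with $C_1c_0^2=1/4$. The last term is then $O\{N^{-7/4}(\log N)^2\}$, which proves the variance bound. $\square$

### Proof of Lemma S.4

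Apply Assumption 2 on a compact neighbourhood of $\eta(\Theta_c)$. By the Cauchy–Schwarz inequality and Morera's theorem, $\eta\mapsto\int Vf_\eta\,d\nu$ is holomorphic and bounded on a fixed complex ball around $\eta(\theta_0)$. By Lemma S.1(i) and the chain rule, its derivative at the centre has a bounded inverse. It therefore has a holomorphic, Lipschitz inverse $\eta(\mu)$ on a fixed ball around $0$, which is real at real points. Shrink this ball so that $\eta(\mu)$ stays within $\rho_0/4$ of $\eta(\theta_0)$. Choose $\rho$ and $\rho_1$ so that all the points $\mu+\zeta$ lie in it.

Put $\eta=\eta(\mu)$ and $\eta'=\eta(\mu+\zeta)$. Analytic continuation gives $\int f_{\eta'}\,d\nu=1$. Apply the Schwarz lemma to $\xi\mapsto\int g(f_{\eta+\xi}-f_\eta)\,d\nu$, and take the supremum over $g$ with $\int|g|^2f_\eta\,d\nu\le1$. We obtain
$$\int\frac{|f_{\eta'}|^2}{f_\eta}\,d\nu=1+\int\frac{|f_{\eta'}-f_\eta|^2}{f_\eta}\,d\nu\le1+C\|\zeta\|^2.$$
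For $n$ observations the corresponding integral is at most $\exp(Cn\|\zeta\|^2)$, which gives the $\chi^2$ bound. The function $u(\mu)=\int\psi\prod_if_{\eta(\mu)}(y_i)\,d\nu^n$ is holomorphic by Morera's theorem, and its bound follows from the Cauchy–Schwarz inequality. $\square$

### Proof of Lemma S.5

Pointwise maximization shows that
$$\mathcal D(F,G)=\max_{|\phi|\le1}\{2(G\phi-F\phi)-F\phi^2-G\phi^2\}.$$
The unit ball of $L^\infty$ is convex and weak-star compact. The expression in braces is concave and weak-star upper semicontinuous in $\phi$, and it is affine in $(F,G)$. Under these conditions, Fan's (1953) minimax theorem allows the maximum over $\phi$ and the infimum over mixtures to be interchanged. So there is one function $\phi$ with
$$2(G_x\phi-F_{x'}\phi)-F_{x'}\phi^2-G_x\phi^2\ge an\delta^2\qquad\text{for all }x,x'.\tag{C.1}$$

Put $d_x=G_x\phi-F_x\phi$ and $v_x=F_x\phi^2+G_x\phi^2$. Taking $x'=x$ gives $d_x\ge an\delta^2/2$ and $v_x\le2d_x$. The Cauchy–Schwarz inequality gives $d_x^2\le\mathcal D(F_x,G_x)v_x$. Hence
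$$d_x\le2C_0n\delta^2,\qquad v_x\le4C_0n\delta^2.$$
Let $b=\sup_xF_x\phi$, so that $b^2\le4C_0n\delta^2$. By (C.1), $b\le G_x\phi$ for every $x$, and therefore $0\le b-F_x\phi\le d_x$. The statistic $\psi=(\phi-b)/(n\delta)$ has the three stated properties. $\square$

### Proof of Lemma S.6

First let $q=1$, and allow the bound $B(1+|x|)^k$ at real points, where $B\ge1$. On the upper half-disc of radius $L$, consider
$$g_1(\zeta)=\frac{g(\zeta)}{2^{k/2}B(\zeta+\mathrm i)^k}.$$
Its modulus is at most $1$ on the diameter and at most $e^{AL}$ on the arc. The harmonic function $(2/\pi)\arg\{(L+\zeta)/(L-\zeta)\}$ equals $0$ on the diameter and $1$ on the arc, and it is at most $2|\zeta|/L$. The maximum principle gives $|g_1(\zeta)|\le e^{2A|\zeta|}$.

The lower half-disc is symmetric, so $|g|\le2^{3k/2}e^{2A}B$ on the unit disc. For general $q$, apply this bound to one coordinate at a time, with the earlier coordinates in the unit disc and the later ones real. $\square$

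### Proof of Lemma S.7

Write $h(x)=h(\beta,x)$, $\mu_0=(x_0,h(x_0))$, $\Lambda=\Lambda(\sigma)$ and $R=\sigma\log n$. Then $nR^2=\log n$, $n^{1/2}\sigma\to0$ and $n^{1/2}\delta\to0$. We take $n$ large throughout.

*Step 1: an approximate equation for the fibre.* Fix a unit vector $v$. By Lemmas 1 and S.4, the laws at $(x,h(\beta,x))$ and $(x,h(\beta+\delta v,x))$ satisfy $\mathcal D\le Cn\delta^2$. Apply Lemma S.5, and let $u_v(\mu)=F_\mu\psi$. By Lemma S.4, at every point $\mu$ of the graph of $h$,
$$|u_v(\mu)|\le C\delta,\qquad|u_v(\mu+\zeta)|\le Cn^{-1/2}\exp(Cn\|\zeta\|^2)\quad(\|\zeta\|\le\rho_1).\tag{C.2}$$
Cauchy's estimates show that, within complex distance $n^{-1/2}$ of the graph,
$$\|\nabla u_v\|\le C,\qquad\|\nabla^2u_v\|\le Cn^{1/2}.\tag{C.3}$$

Lemma S.5 also gives $u_v\{x_0,h(\beta+\delta v,x_0)\}-u_v(\mu_0)\ge a\delta/2$. Define the row vector $b_v=\nabla_zu_v(\mu_0)\nabla_\beta h(\beta,x_0)$. Taylor's formula yields
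$$b_vv\ge a/2-Cn^{1/2}\delta\ge a/4.$$
Choose unit vectors $v_1,\dots,v_p$ successively, so that $b_{v_i}v_l=0$ for $i<l$. The matrix $(b_{v_i}v_l)$ is triangular, with determinant at least $(a/4)^p$. Put $u=(u_{v_1},\dots,u_{v_p})$. This matrix is the product of the three bounded matrices $\nabla_zu(\mu_0)$, $\nabla_\beta h(\beta,x_0)$ and $(v_1,\dots,v_p)$. Consequently,
$$\|\{\nabla_zu(\mu_0)\}^{-1}\|\le C.\tag{C.4}$$

*Step 2: a local polynomial.* In this step, cubes and polydiscs are centred at $x_0$. By equivalence of norms, a polynomial of degree less than $k$ that is bounded by one on the real cube of radius $r$ is bounded by $C(r'/r)^{k-1}$ on the polydisc of radius $r'\ge r$.

Let $P_i$ attain $e(2^i\sigma)$, and put $P=P_0$. Telescoping shows that, on the real cube of radius $2^l\sigma\le\rho/2$,
$$\|h-P\|\le C\Lambda\sum_{i=0}^l(2^i\sigma)^\alpha2^{(l-i)(k-1)}\le C(l+1)\Lambda(2^l\sigma)^\alpha\le C\Lambda\sigma^\alpha2^{lk}.$$
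Here we used $k-1\le\alpha<k$. Thus, for real $\zeta$ with $\|\zeta\|_\infty\le R$,
$$\|(h-P)(x_0+\zeta)\|\le C\Lambda\sigma^\alpha(1+\|\zeta\|_\infty/\sigma)^k.\tag{C.5}$$

Let $\ell$ be the first-order Taylor polynomial of $h$ at $x_0$. By Lemma 1, $\|h(x)-\ell(x)\|\le C\|x-x_0\|^2$. Hence $e(\sigma)\le C\sigma^2$, and $\|P-\ell\|\le C\sigma^2(\log n)^{k-1}\le\sigma$ on the polydisc of radius $R$. For complex $\zeta$ with $\|\zeta\|_\infty\le R$, we obtain
$$\|P(x_0+\zeta)-h(x_0)\|\le C\|\zeta\|+\sigma.\tag{C.6}$$
On the real cube of radius $R$ we also have $\|h-P\|\le CR^2+\sigma\le n^{-1/2}$. So (C.3) applies between the graphs of $h$ and $P$ over that cube.

*Step 3: passage to complex arguments.* Put $g(\zeta)=u\{x_0+\zeta,P(x_0+\zeta)\}$. By (C.2) at $\mu_0$, together with (C.6) and $nR^2=\log n$, we have $\|g(\zeta)\|\le n^C$ for complex $\|\zeta\|_\infty\le R$.

For real $\zeta$ in this range, (C.2), (C.3), (C.5) and $\delta\le M\sigma^\alpha$ give
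$$\|g(\zeta)\|\le C\delta+C\|(h-P)(x_0+\zeta)\|\le C_1\Lambda\sigma^\alpha(1+\|\zeta\|_\infty/\sigma)^k,$$
where we may take $C_1\ge1$. Apply Lemma S.6, with $L=\log n$, to the components of $g(\sigma\zeta)/(C_1\Lambda\sigma^\alpha)$. Since $\Lambda\ge1$ and $\sigma^{-\alpha}\le n^\alpha$, the constant $A$ in that lemma is fixed. We conclude that
$$\|g(\zeta)\|\le C\Lambda\sigma^\alpha\qquad(\zeta\in\mathbb C^q,\ \|\zeta\|_\infty\le\sigma).\tag{C.7}$$

*Step 4: solving for the fibre.* Let $B(\zeta)=\nabla_zu\{x_0+\zeta,P(x_0+\zeta)\}$. For complex $\|\zeta\|_\infty\le\sigma$, (C.3) and (C.6) give
$$\|B(\zeta)-\nabla_zu(\mu_0)\|\le Cn^{1/2}\sigma\to0.$$
By (C.4), $B(\zeta)$ has a bounded inverse on this polydisc. By (C.7), the function $\Psi=-B^{-1}g$ is holomorphic there and is bounded by $C\Lambda\sigma^\alpha$. It is real at real points.

For real $x=x_0+\zeta$ with $\|\zeta\|_\infty\le\sigma$, Taylor's formula in $z$ gives
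$$u\{x,h(x)\}=g(\zeta)+B(\zeta)\{h(x)-P(x)\}+O\{n^{1/2}e(\sigma)^2\}.$$
The left side is $O(\delta)$. Since $e(\sigma)\le C\sigma^2$ and $e(\sigma)\le\Lambda\sigma^\alpha$, the remainder is $O(\Lambda\sigma^{\alpha+1})$. Hence
$$\|h(x)-P(x)-\Psi(\zeta)\|\le C\delta+C\Lambda\sigma^{\alpha+1}.$$
By Cauchy's estimates, the Taylor polynomial of $\Psi$ of degree $k-1$ has error at most $C\tau^k\Lambda\sigma^\alpha$ on $\|\zeta\|_\infty\le\tau\sigma$, for $\tau\le1/2$. Adding this polynomial to $P$ proves (A.1). $\square$
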